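# A Short Proof of the Implicit Curriculum Theorem for Shared-Attention Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) proved that a Transformer with one shared attention vector and two ReLU heads, trained by SGD on a fixed mixture, learns token selection before XOR. That proof passes through an infinite-width flow and tracks SGD to accuracy $d^{-15/16}$ in dimension $d$. We give a short, self-contained proof of the full theorem, with deterministic checkpoints and the same error and confidence bounds. It uses a single comparison, at accuracy $d^{-2/5}$, with an explicit ODE in four variables. This accuracy suffices because an attention error acts on all XOR neurons of a given readout sign through one $3\times3$ matrix, and a wide random network barely responds to such a perturbation. The argument yields one formula for the XOR score, which gives early failure, late success, and the failure of XOR-only training.

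## 1 Introduction

Networks trained on a fixed mixture of tasks often acquire them in a definite order. Anonymous (2026) established this behavior for a softmax attention layer shared by a token-selection head and an XOR head. The first task draws attention to the informative tokens, and this later makes the second task learnable. With the companion lower bound for XOR-only training, the proof occupies about sixty pages. We know of no other proof.

The main obstacle is a mismatch of scales. After normalization and up to logarithms, the learned XOR score has size $1/d$, whereas the neurons start at distance $d^{-1/2}$ from the natural low-dimensional reference. The original proof therefore builds a mean-field flow, compares that flow with the reference, and then compares SGD with the flow much more precisely.

We show that the precise comparison is unnecessary. Our argument has three components.

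- **A Gaussian model of the pool.** In every fixed direction, the pooled vector is close to a standard Gaussian plus an explicit mean (Lemma B.1). Token selection then reduces to an elementary ODE.
- **A common linear map for the XOR neurons.** We keep the effect of the attention error inside two random $3\times3$ matrices (Proposition D.2). An error of $d^{-2/5}$ in these matrices changes the score by only about $d^{-7/5}$.
- **One score formula.** Proposition E.1 describes the XOR score at every iteration of both the mixed run and the XOR-only run.

No result of the original paper is assumed.

## 2 Related Work

**The original proof.** The model, the theorems and the mechanism are due to Anonymous (2026). We also take the following ideas from that paper, and prove each in the form we need:

- the two checkpoint levels, the shape of the token-selection reference, and the matrices $e^{\pm AJ}$;
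- a Gronwall exponent that is a small multiple of $\log d$;
- the independence of the average token noise from the centered tokens, and its use in total variation bounds;
- the treatment of parity as a mixed derivative, with a separate bound on errors in the position direction;
- the odd–even splitting of the initial network.

We dispense with its mean-field flow and finite-width comparison, its barrier argument for the position coordinate, its fine off-axis force estimate, and its separate analysis of XOR-only training.

**Training dynamics.** Glasgow (2023) analyzes the first phase of XOR learning by linearizing the loss, after which the signal coordinates of each neuron evolve almost linearly. Lemma D.1 is an expansion of this type. Comparing SGD with an ODE for a few statistics is a standard method; see Ben Arous et al. (2022). Boursier & Boyer (2025) show that softmax attention on long Gaussian prompts concentrates around a linear map, together with its gradients. Lemma B.1 is an elementary relative of their result that retains the Gaussian fluctuation and the informative tokens. Our notation $\prec$ is a moment version of the stochastic domination of Erdős et al. (2013).

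## 3 Preliminary

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\varphi_0=\varphi(0)$. Constants $C,c>0$ and those implicit in $\asymp$ are universal. Put $L=\log d$. The symbol $\tilde O$ hides a universal power of $L$.

**Data model.** Fix orthogonal $p,\mu_1,\mu_2\in\mathbb R^d$ with $|p|=P$ and $|\mu_1|=|\mu_2|=1$. Let $\hat p=p/P$, $V=\operatorname{span}(p,\mu_1,\mu_2)$ and $N=V^\perp$. The projections of $x$ onto $V$, $N$ and $p^\perp$ are $x_V$, $x_N$ and $x_\perp$.

An example consists of $T\ge3$ tokens $x_i=x_i^\circ+\zeta_i$ and a label $y$. In task $k\in\{1,2\}$, we have $x_i^\circ=0$ for $i>k$.

- *Task 1 (token selection):* $x_1^\circ=p+y\mu_\iota$, with uniform $y\in\{\pm1\}$ and $\iota\in\{1,2\}$.
- *Task 2 (XOR):* $x_i^\circ=p+z_i\mu_i$ for $i=1,2$, with uniform signs $z_i$, and $y=z_1z_2$.

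The noises are $\mathcal N(0,\sigma^2I_d)$, except that in task 2 the noises $\zeta_1,\zeta_2$ are projected onto $p^\perp$. All these draws are independent.

**Network model.** For $q\in\mathbb R^d$, let $s_i=e^{q\cdot x_i}/\sum_l e^{q\cdot x_l}$. Head $k$ outputs $f_k=F_k(\sum_i s_ix_i)$, where
$$F_k(x)=\frac1m\sum_{j=1}^m\epsilon_j(u_{k,j}\cdot x)_+ .$$
Its weight matrix $W_k$ has rows $u_{k,j}/\sqrt m$. The signs $\epsilon_j$ are uniform and are not trained. Initially $q=0$ and $u_{k,j}=u^0_{k,j}\sim\mathcal N(0,I_d/d)$, with all signs and rows independent.

**Loss and training.** Each step draws $b_k\ge1$ fresh examples of task $k$. Let $\lambda=b_2/(b_1+b_2)$. The *mixed run* takes a simultaneous gradient step of size $\eta$ in $(q,W_1,W_2)$ on the batch average of $\log(1+e^{-yf_k})$. Its task weights are thus $(\pi_1,\pi_2)=(1-\lambda,\lambda)$. The *XOR-only run* uses $b_1+b_2$ XOR examples per step, so that $(\pi_1,\pi_2)=(0,1)$.

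Let $\operatorname{err}_k(\tau)=\Pr(\operatorname{sign}f_k\ne y)$ on a fresh example, given the mixed run after $\tau$ steps, with $\operatorname{sign}0=1$. Define $\operatorname{err}_2'(\tau)$ likewise for the XOR-only run.

**Assumptions.** Let $\delta\in(0,1/10)$ and $\Lambda=P\sqrt{\log\log T}$.

**Assumption 3.1.** For a sufficiently large universal $C_\ell$ and a sufficiently small universal $c_u>0$,
$$\frac1d\le\sigma^2\le\frac2d,\qquad dL^{17/16}\le T\le dL^{9/8},\qquad L^{3/4}\le P^2\le2\log T,\qquad \frac14\le\lambda\le\frac12,$$
$$\frac{C_\ell\, d^2\,(\Lambda+\log(1/\delta))}{\lambda^2\Lambda^4}\le m\le\frac{c_ud^2}{\lambda^2\Lambda}.$$

This is Assumption 3.1 of Anonymous (2026), rearranged, with two relaxations. We omit the condition $b_1+b_2\le\sqrt d$, and we replace $\log(C_{\rm alloc}/\delta)$ by the smaller $\log(1/\delta)$.

## 4 Main Results

**Theorem 4.1 (Mixed training).** *There are universal $C_H,C,c>0$ with the following property. Under Assumption 3.1, for every $0<\eta\le d^{-12/5}$, there are deterministic integers*
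$$1\le\tau_A<\tau_X\le\tau_{\max}:=\lceil C_HT/(\eta P)\rceil$$
*such that, with probability at least $1-\delta/2$,*
$$\operatorname{err}_1(\tau_A)+\operatorname{err}_2(\tau_X)\le Ce^{-c\Lambda},\qquad \min_{0\le\tau\le\tau_A}\operatorname{err}_2(\tau)\ge\frac14 .$$

**Theorem 4.2 (XOR-only training).** *Under the same conditions, with probability at least $1-\delta/2$,*
$$\min_{0\le\tau\le\tau_{\max}}\operatorname{err}_2'(\tau)\ \ge\ \frac12-\frac{C\log\log d}{P\sigma\sqrt T}\ \ge\ \frac12-\frac{C}{\sigma\sqrt T}\ \ge\ \frac14 .$$

Both conclusions hold together with probability at least $1-\delta$. They contain Theorems 4.1 and 4.2 of Anonymous (2026) and their formal versions A.1 and A.2, which assume $d^{-6}\le\eta\le d^{-3}$.

## 5 Theoretical Analysis

This section fixes the scaling and outlines the argument. Appendices A–F contain the complete proof. Set
$$S=\sigma\sqrt T,\quad \nu=\frac{\sigma}{\sqrt T},\quad \alpha=\frac SP,\quad \theta=\frac{\eta\nu}2,\quad \rho=d^{-2/5},\quad J=\mu_1\mu_2^\top+\mu_2\mu_1^\top .$$
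Let $v=v(q)=\nu^{-1}\sum_is_ix_i$ be the normalized pool, and let $Dv$ be its Jacobian in $q$. With $\tilde y=y-\tanh(\nu F_k(v)/2)$, one SGD step is exactly
$$
\begin{aligned}
u_{k,j}&\leftarrow u_{k,j}+\theta\pi_k\epsilon_j\,\hat{\mathbb E}_k\big[\tilde y\,v\,\mathbf 1\{u_{k,j}\cdot v>0\}\big],\\
q&\leftarrow q+\theta\sum_k\frac{\pi_k}m\sum_j\epsilon_j\,\hat{\mathbb E}_k\big[\tilde y\,Dv\,u_{k,j}\mathbf 1\{u_{k,j}\cdot v>0\}\big].
\end{aligned}\tag{1}
$$
Here $\hat{\mathbb E}_k$ averages over the batch of task $k$. The *drift* of a parameter is its expected increment divided by $\theta$. Iteration $\tau$ corresponds to time $t=\theta\tau$.

### 5.1 A Gaussian model and the growth of attention

In each fixed direction, $v(q)$ is within about $d^{-1/2}$ of $g+v^\circ(q)$, where $g\sim\mathcal N(0,I_d)$ and
$$v^\circ(q)=Sq+S^{-1}\sum_{i\le k}e^{q\cdot x_i^\circ}x_i^\circ .\tag{2}$$
In this model, token selection moves $q$ along a deterministic path $\bar q=\gamma\hat p/P$. The signal-to-noise ratio $K=e^\gamma/S$ increases along the path. The checkpoints are the times at which $K$ reaches
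$$K_A=\sqrt\Lambda\qquad\text{and}\qquad K_X=c_*\Lambda,$$
where $c_*$ is a small universal constant.

### 5.2 Coarse tracking of simultaneous SGD

A Gronwall argument keeps $q$ within $\rho$ of $\bar q$. A Taylor expansion then shows that each XOR row is approximately $M_{\epsilon_j}u^0_{2,j}$. The matrices $M_\pm$ act only on $V$, and they lie within $\tilde O(\rho)$ of $e^{\pm AJ}$, where $A\asymp\int K^2dt$. They depend on the training data. This dependence is harmless because we control the initial network uniformly over shifts of its input in the three-dimensional space $V$.

### 5.3 One formula for success and failure

These estimates give the XOR score, up to a positive factor and negligible errors, as
$$B+\frac{\varphi_0\sinh 2A}{d}(g_1+Kz_1)(g_2+Kz_2)+O\!\left(\frac{A(K+1)}d\right).$$
Here $g_1,g_2$ are standard normal. The term $B$ comes from the initialization, has size $m^{-1/2}$, and is independent of the label. It dominates up to $\tau_A$, and throughout the XOR-only run. The product term dominates at $\tau_X$.

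## 6 Conclusion and Limitations

The learning order follows from a Gaussian approximation, an explicit ODE and a quadratic expansion of the initial network. Like the original proof, ours needs very large $d$ and a narrow range of $T$ and $m$. We recover both theorems, but not every intermediate result of Anonymous (2026). In particular, we do not prove its $d^{-15/16}$ tracking estimate, or its extension of the XOR-only lower bound to arbitrary classifiers of the pooled vector.

---

## A Parameter ranges and concentration

We choose $c_*,c_u\le1$ first and $C_\ell\ge1$ last. The two width bounds give
$$\Lambda+\log(1/\delta)\le\Lambda^3/C_\ell .$$
Since $\Lambda^2\le CL\log L$, increasing $C_\ell$ forces $d$ above any fixed threshold. We may therefore assume that $d$ is large. Then $\log\log T\asymp\log L$, $\nu\le1/d$, and
$$
\begin{gathered}
L^{17/32}\le S\le2L^{9/16},\qquad L^{3/8}\le P\le2\sqrt L,\qquad 1\le\alpha\le2L^{3/16},\\
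\Lambda\le S,\qquad d^2/L^2\le m\le d^2,\qquad \log(1/\delta)\le L^{7/4}.
\end{gathered}\tag{3}
$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $d^Ce^{-L^2}$. By (3), all such events used below hold together with probability at least $1-\delta/4$.

For a deterministic $a>0$, write $X\prec a$, or $X=O_\prec(a)$, if $\|X\|_{\beta L^2}\le L^{C_\beta}a$ for every fixed $\beta\ge1$. All such bounds are uniform in the indices and deterministic vectors involved. We use four rules.

- **(R1)** The relation $\prec$ respects sums, products, averages, conditional expectations, and maxima of $d^{O(1)}$ terms. This follows from the inequalities of Minkowski, Hölder and Jensen, and from $\|\max_{i\le n}|X_i|\|_r\le n^{1/r}\max_i\|X_i\|_r$.
- **(R2)** If $X\prec a$, then $|X|=\tilde O(a)$ w.o.p., by Markov's inequality.
- **(R3)** If $X_1,\dots,X_n\prec a$ are martingale differences in a Euclidean space, then $\max_{i\le n}|\sum_{l\le i}X_l|\prec a\sqrt n$.
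- **(R4)** Suppose an event holds w.o.p. jointly over the initialization and an independent input. Then, w.o.p. over the initialization, its conditional probability is at least $1-1/d$. This is again Markov's inequality.

Rule (R3) follows from the inequalities of Doob and Minkowski together with Burkholder's (1988) inequality for Hilbert-valued martingales:
$$\Big\|\sum_lX_l\Big\|_r\le(r-1)\Big\|\big(\textstyle\sum_l|X_l|^2\big)^{1/2}\Big\|_r\qquad(r\ge2).$$
We also use the fact that an $m\times d$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$ (Davidson & Szarek, 2001).

Define the $2$-Lipschitz function $\chi(u)=|u_V|+\big||u_\perp|-1\big|$. Write the initial XOR head as $F^0=F_+-F_-$, where
$$F_\pm(x)=\frac1m\sum_{j:\,\epsilon_j=\pm1}(u^0_{2,j}\cdot x)_+ .$$

**Lemma A.1 (The initial network).** *Let $g\sim\mathcal N(0,I_d)$ be independent of the initialization. W.o.p., the initialization has the following properties.*

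*(a) $\|W_k(0)\|\le3/\sqrt d$ and $\frac1m\sum_j\chi(u^0_{2,j})^2\le C/d$. Moreover, $\max_{k,j}\chi(u^0_{k,j})$, $|\frac1m\sum_j\epsilon_j|$ and $(\mathbb E_gF^0(g_N)^2)^{1/2}$ are $\tilde O(d^{-1/2})$.*

*(b) With probability at least $1-1/d$ over $g_N$, for all $\xi\in V$ with $|\xi|\le d^{1/10}$,*
$$F_\pm(g_N+\xi)=F_\pm(g_N)+\frac{\varphi_0|\xi|^2}{4d}+\tilde O(\rho^3).$$

*(c) For all $t>0$, $\ \Pr_g(|F^0(g_N)|\le t)\le Ct\sqrt m+\tilde O(d^{-1/2})$.*

*Proof.* (a) The first claim is the Gaussian matrix bound with $t=\sqrt m$. Since $\chi(u)\le|u_V|+\big||u_\perp|^2-1\big|$, an initial row satisfies $\mathbb E\chi^2\le C/d$, and $\chi\prec d^{-1/2}$ by (R3). Given $g$, the number $F^0(g_N)$ is an average of independent centered terms, so $F^0(g_N)\prec m^{-1/2}$. The remaining claims now follow from (R1)–(R3).

(b) Given $g$ and $\xi$, the increment $F_\pm(g_N+\xi)-F_\pm(g_N)$ is an average of $m$ independent terms, bounded in absolute value by $|u^0_{2,j}\cdot\xi|\prec\rho$. It is therefore within $O_\prec(\rho/d)$ of its mean over the initialization, which equals
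$$\frac{\varphi_0}{2\sqrt d}\big(|g_N+\xi|-|g_N|\big)=\frac{\varphi_0|\xi|^2}{2\sqrt d\,(|g_N+\xi|+|g_N|)} .$$
W.o.p. both norms in the denominator are $\sqrt d\,(1+O(\rho))$. Also $|\xi|^2/d\le\rho^2$. This proves the expansion on a $d^{-2}$-net of the ball, which has $d^{O(1)}$ points because $\dim V=3$. By (a), both sides are $O(1)$-Lipschitz in $\xi$, so it holds on the whole ball. Apply (R4).

(c) The vectors $\tilde u_j=\epsilon_ju^0_{2,j}$ are independent of the signs. With $\ell=\frac1m\sum_j(\tilde u_j)_N$,
$$F^0(g_N)=\frac12\,\ell\cdot g_N+\frac1{2m}\sum_j\epsilon_j|\tilde u_j\cdot g_N| .$$
W.o.p. $|\ell|\ge1/(2\sqrt m)$. Write $g_N=g_0\,\ell/|\ell|+g''$ with $g''\perp\ell$.

Condition on $g$ and the $\tilde u_j$. Replacing $g_N$ by $g''$ in the last term changes it by a Rademacher sum whose coefficient vector has norm at most $|g_0|\,\|W_2(0)\|/\sqrt m$. By Hoeffding's inequality, w.o.p.
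$$F^0(g_N)=\frac12|\ell|\,g_0+\frac1{2m}\sum_j\epsilon_j|\tilde u_j\cdot g''|+\tilde O\big((md)^{-1/2}\big).$$
Given the initialization, $g_0$ is standard normal and independent of $g''$. The sum of the first two terms thus has density at most $C\sqrt m$. Apply (R4). ∎

## B The Gaussian model of the pool

Call $q$ *admissible* if $|q|\le1$ and $|q\cdot p|\le2\log L$. On this convex set, $v^\circ$ and its first three derivatives are $\tilde O(1)$.

For an example of either task, define $g\sim\mathcal N(0,I_d)$ by standardizing the total noise. That is, $g_\perp=S^{-1}\sum_i(\zeta_i)_\perp$, and $\hat p\cdot g$ is $\sum_i\hat p\cdot\zeta_i$ divided by its standard deviation. Then $g=S^{-1}\sum_i\zeta_i+O_\prec(1/d)$.

**Lemma B.1.** *For admissible $q$ and deterministic unit vectors $\omega,\omega'$,*
$$Ts_i-e^{q\cdot x_i^\circ}\prec d^{-1/2},\qquad \omega\cdot(v-g-v^\circ)\prec d^{-1/2},\qquad \omega^\top(Dv-Dv^\circ)\,\omega'\prec d^{-1/2}.\tag{4}$$
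*Consequently $\omega\cdot v$, $|v-g|$ and $|Dv\,\omega|$ are $O_\prec(1)$. In task 2 these bounds hold for every fixed $z\in[-1,1]^2$. Finally, $g_\perp$ is independent of the pair consisting of $y$ and the function $q\mapsto v(q)-g_\perp$.*

*Proof.* Put $e_i=e^{q\cdot x_i}=e^{q\cdot x_i^\circ}+O_\prec(d^{-1/2})$ and $Z=T^{-1}\sum_ie_i=1+O_\prec(d^{-1/2})$. Jensen's inequality gives $1/Z\le T^{-1}\sum_i1/e_i\prec1$, so $1/Z=1+O_\prec(d^{-1/2})$. Since $Ts_i=e_i/Z$, the first bound follows. Next,
$$v=\frac1{SZ}\sum_ie_ix_i,\qquad Dv=\frac1{SZ}\sum_ie_ix_ix_i^\top-\nu vv^\top .$$
For $i>k$, the variables $(e_i-1)\,\omega\cdot\zeta_i$ and $e_i(\omega\cdot\zeta_i)(\omega'\cdot\zeta_i)$ are $O_\prec(1/d)$. Their means are $\sigma^2\omega\cdot q+O(d^{-2})$ and $\sigma^2\omega\cdot\omega'+O(d^{-2})$. By (R3), their sums over $i>k$ equal $S^2\omega\cdot q$ and $S^2\omega\cdot\omega'$ up to $O_\prec(d^{-1/2})$. In the terms with $i\le k$, dropping the noise changes each tested quantity by $O_\prec(d^{-1/2})$. This proves (4). The norm bounds follow by summing squares over an orthonormal basis.

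The vector $\nu g_\perp$ is the sample mean of the i.i.d. Gaussian vectors $(\zeta_i)_\perp$. It is therefore independent of the label and the shifted tokens $x_i-\nu g_\perp$ taken together. A common shift does not change the softmax weights, so $v(q)-g_\perp$ is a function of $q$ and the shifted tokens. ∎

## C Token selection: reference progress and stability

### C.1 The reference

For task 1, define $\psi(u,q)=\mathbb E[y\,(u\cdot(g+v^\circ(q)))_+]$. Put $\hat u=u/|u|$ and $\vartheta=\hat u\cdot v^\circ$. Integrating over $g$ gives
$$\nabla_u\psi=\mathbb E\big[y\,(\Phi(\vartheta)v^\circ+\varphi(\vartheta)\hat u)\big],\qquad\nabla_q\psi=\mathbb E\big[y\,\Phi(\vartheta)\,Dv^\circ u\big].\tag{5}$$
Let $n_j$ be the unit vector in the direction of $(u^0_{1,j})_N$. The reference has the form
$$\bar q=\gamma\hat p/P,\qquad \bar u_j=a\hat p+\epsilon_jb(\mu_1+\mu_2)+rn_j .$$
Set $K=e^\gamma/S$, $H=\alpha\gamma+PK$ and $R=(a^2+2b^2+r^2)^{1/2}$. At $(\bar u_j,\bar q)$ we have
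$$v^\circ=H\hat p+yK\mu_\iota,\qquad Dv^\circ=SI+Kx_1^\circ x_1^{\circ\top},\qquad \vartheta=\vartheta_{y\epsilon_j},\quad\text{where }\vartheta_\pm=\frac{aH\pm bK}R .$$
Abbreviate
$$\Phi_{\rm e}=\frac{\Phi(\vartheta_+)+\Phi(\vartheta_-)}2,\qquad\Phi_{\rm o}=\frac{\Phi(\vartheta_+)-\Phi(\vartheta_-)}2,\qquad\varphi_{\rm o}=\frac{\varphi(\vartheta_-)-\varphi(\vartheta_+)}{2R}.$$
Let $(a,b,r,\gamma)$ start at $(0,0,1,0)$ and solve the deterministic system
$$
\begin{aligned}
\dot a&=\pi_1(H\Phi_{\rm o}-\varphi_{\rm o}a),&\qquad\dot b&=\pi_1(K\Phi_{\rm e}/2-\varphi_{\rm o}b),\\
\dot r&=-\pi_1\varphi_{\rm o}r,&\qquad\dot\gamma&=\pi_1P^2\big(bK\Phi_{\rm e}+(\alpha+PK)\,a\,\Phi_{\rm o}\big).
\end{aligned}\tag{6}
$$
Substitution into (5) gives
$$\pi_1\epsilon_j\nabla_u\psi(\bar u_j,\bar q)=\dot{\bar u}_j,\qquad \pi_1\epsilon_j\nabla_q\psi(\bar u_j,\bar q)=\dot{\bar q}+\beta_1\epsilon_j(\mu_1+\mu_2)+\beta_2n_j,\tag{7}$$
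where $\beta_1=\pi_1\big(Sb\Phi_{\rm o}+K(Pa\Phi_{\rm e}+b\Phi_{\rm o})/2\big)$ and $\beta_2=\pi_1Sr\Phi_{\rm o}$ do not depend on $j$.

Whenever $1\le K\le\Lambda$, and in particular at $K_A$ and $K_X$, (3) gives
$$\tfrac12\log L\le\gamma\le\tfrac32\log L,\qquad P\sqrt\gamma\asymp\Lambda .$$

**Lemma C.1 (Reference progress).** *The function $K$ increases, and it reaches $K_A$ and $K_X$ at finite times $t_A<t_X$. On $[0,t_X]$,*
$$0\le a\le Cb,\qquad b\asymp\sqrt\gamma/P,\qquad r=1-O(b^2),\qquad \alpha a(1+\gamma)\le1 .$$
*Moreover,*
$$\int_0^{t_X}(1+\gamma^2)\,dt\le C\alpha,\qquad\int_0^{t_X}K\,dt\le\frac{C\sqrt{\log L}}P,\qquad\int_0^{t_i}K^2\,dt\asymp\frac{K_i}\Lambda\quad(i=A,X).\tag{8}$$

*Proof.* Follow the solution while $K\le K_X$, $b\le1/4$ and $r\ge1/2$. The region $a,b,\gamma\ge0$ is invariant, since on each of its faces the vanishing coordinate has nonnegative derivative. In this region,
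$$\tfrac12\le\Phi_{\rm e}\le1,\qquad 0\le\Phi_{\rm o}\le bK,\qquad0\le\varphi_{\rm o}\le bK,\qquad aH\Phi_{\rm o}\le bK .$$
The middle bounds use $\varphi\le1/2$ and $|\varphi'|\le1/4$. The last bound is the inequality $x(\Phi(x+\beta)-\Phi(x-\beta))\le2\beta$ for $x,\beta\ge0$. That inequality is trivial if $x\le2\beta$. Otherwise its left side is at most $2\beta x\varphi(x/2)\le2\beta$.

Now (6) gives
$$\dot b\asymp K,\qquad a\dot a\le Cb\dot b,\qquad 0\le-\dot r\le Cb\dot b,\qquad\dot\gamma\ge cP^2b\dot b .$$
Integrating, we get $a\le Cb$, $r=1-O(b^2)$ and $b\le C\sqrt\gamma/P=o(1)$. The constraints on $b$ and $r$ are therefore never attained. Since $\dot b\ge c/S$, the level $K_X$ is reached in finite time.

By (3), $\alpha a(1+\gamma)\le CL^{-3/16}(\log L)^{3/2}\le1$. Hence $(\alpha+PK)a\Phi_{\rm o}\le\Phi_{\rm o}+aH\Phi_{\rm o}\le2bK$, and so $\dot\gamma\asymp P^2b\dot b$. It follows that $\gamma\asymp P^2b^2$ and
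$$dt\asymp\frac{d\gamma}{PK\sqrt\gamma}=\alpha\,e^{-\gamma}\gamma^{-1/2}\,d\gamma .$$
This change of variable gives (8). For the last integral, use $\int_0^\gamma e^xx^{-1/2}dx\asymp e^\gamma/\sqrt\gamma$ for $\gamma\ge1$. ∎

### C.2 Checkpoints and the tube

Set $\tau_A=\lfloor t_A/\theta\rfloor$ and $\tau_X=\lfloor t_X/\theta\rfloor$. Write $K_\tau=K(\theta\tau)$, and define
$$A_\tau=\varphi_0\pi_2\theta\sum_{l<\tau}K_l^2 .$$
The reference has first and second time derivatives of size $\tilde O(1)$, so rounding and Riemann sums cost $\tilde O(\theta)$. Therefore
$$K_{\tau_A}=K_A+o(1),\qquad K_{\tau_X}=K_X+o(1),\qquad A_{\tau_A}\asymp\Lambda^{-1/2},\qquad A_{\tau_X}\asymp c_* .\tag{9}$$
Since $K_0=1/S$, we have $1\le\tau_A<\tau_X$. By (8), $\tau_X\le C\alpha/\theta=2CT/(\eta P)$, which fixes $C_H$. The horizon of the mixed run is $\bar\tau=\tau_X$.

For the XOR-only run, we use the constant reference $\bar q=0$, $K=1/S$, and the horizon $\bar\tau=\tau_{\max}$. Then
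$$A_{\bar\tau}\le C\alpha/S^2=C/(SP).\tag{10}$$
In both runs $\theta\bar\tau=\tilde O(1)$, and $A_{\bar\tau}\le1$ once $c_*$ is small.

From now on, the initialization is assumed to satisfy Lemma A.1. At a given time, a state lies *in the tube* if
$$|q-\bar q|\le\rho,\qquad\max_j|u_{2,j}-u^0_{2,j}|\le\rho,\qquad\max_j|u_{1,j}-\bar u_j|\le\rho .$$
The last condition is omitted in the XOR-only run. In the tube, $q$ is admissible and all rows have norm $1+o(1)$.

### C.3 Stability

**Lemma C.2 (Token-selection drift).** *Consider a state of the mixed run in the tube at time $t\le t_X$, and let $E=|q-\bar q|+\max_j|u_{1,j}-\bar u_j|$. The drift of $u_{1,j}$ and the task-1 part of the drift of $q$ differ from $\dot{\bar u}_j$ and $\dot{\bar q}$, respectively, by at most*
$$\mathcal L(t)E+\tilde O(d^{-1/2}).$$
*Here $\mathcal L=C(S+SH+H^2)$ is nondecreasing, and $\int_0^{t_X}\mathcal L\,dt\le L/40$ if $c_*$ is small.*

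*Proof.* **Passing to the Gaussian model.** We claim that, for each row $u$,
$$\mathbb E[\tilde yv\mathbf 1\{u\cdot v>0\}]=\nabla_u\psi+\tilde O(d^{-1/2}),\qquad\mathbb E[\tilde y\,Dv\,u\mathbf 1\{u\cdot v>0\}]=\nabla_q\psi+\tilde O(d^{-1/2}).$$
Test both sides against a unit vector. Since $|F_1(v)|\le\frac1m\sum_j|u_{1,j}\cdot v|\prec1$, we have $\tilde y-y\prec1/d$. Outside the indicator, (4) lets us replace $v$ by $g+v^\circ$ and $Dv$ by $Dv^\circ$.

The same replacement changes the indicator only if $|u\cdot(g+v^\circ)|\le|u\cdot(v-g-v^\circ)|$. This event has probability $\tilde O(d^{-1/2})$, by (4), (R2) and the bounded density of $u\cdot g$. Hölder's inequality with exponents $L$ and $L/(L-1)$ bounds its contribution by $\tilde O(d^{-1/2})$. The claim follows.

**Values at the reference.** Lemma A.1(a) gives
$$\Big|\frac1m\sum_jn_j\Big|^2\le\Big\|\frac1m\sum_jn_jn_j^\top\Big\|\le\frac Cd ,$$
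and it also bounds the average of the signs. So the last two terms of (7) average to $\tilde O(d^{-1/2})$.

By (5), the third derivatives of $\psi$ are $\tilde O(1)$ in the tube. Expanding the gradients about the reference thus leaves a remainder $\tilde O(\rho^2)$, which is negligible. It remains to bound the second derivatives at the reference.

**Second derivatives.** Put $v^*=v^\circ-\vartheta\hat u$ and $\kappa=K\,u\cdot x_1^\circ$, so that $Dv^\circ u=Su+\kappa x_1^\circ$. Differentiating (5) at $(u,q)=(\bar u_j,\bar q)$ gives
$$
\begin{aligned}
\nabla_u^2\psi&=\mathbb E\big[y\,R^{-1}\varphi(\vartheta)\,(v^*v^{*\top}+I-\hat u\hat u^\top)\big],\\
D_q\nabla_u\psi&=\mathbb E\big[y\,\big(\Phi(\vartheta)Dv^\circ+R^{-1}\varphi(\vartheta)\,v^*(Su+\kappa x_1^\circ)^\top\big)\big],\\
\nabla_q^2\psi&=\mathbb E\big[y\,\big(\Phi(\vartheta)\kappa\,x_1^\circ x_1^{\circ\top}+R^{-1}\varphi(\vartheta)(Su+\kappa x_1^\circ)(Su+\kappa x_1^\circ)^\top\big)\big].
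\end{aligned}
$$
We have $|v^*|\le2H$, $|x_1^\circ|\le2P\le2S$ and $|\kappa|\le CK\sqrt\gamma$. Also $\kappa=R\vartheta-\alpha\gamma a$, so $\varphi(\vartheta)|\kappa|\le C$ by Lemma C.1. The first two blocks are therefore bounded by $C(1+H^2)$ and $C(S+SH)$.

The third block enters only through its signed average over $j$. That average has norm at most
$$CS^2\Big\|\frac1m\sum_j\bar u_j\bar u_j^\top\Big\|+CP^2K\sqrt\gamma\le C(1+\alpha^2\gamma+\Lambda PK)\le C(1+SH).$$
This proves the drift bound. Finally, (8) and (3) give
$$\int_0^{t_X}\mathcal L\,dt\le C\big(S\alpha^2+S\sqrt{\log L}+\alpha^3+c_*P^2\big)\le CL^{15/16}+Cc_*L\le L/40 .\qquad∎$$

## D Tracking the XOR head

**Lemma D.1 (XOR drift).** *For each state in the tube, there is a symmetric matrix $Q$ that vanishes on $N$ and satisfies $\|Q-K^2J\|=\tilde O(\rho)$, such that every XOR row $u$ obeys*
$$\mathbb E[\tilde yv\mathbf 1\{u\cdot v>0\}]=\varphi_0\big(Qu+K^2\mathcal E(u)\big)+\tilde O(\rho^3).$$
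*Here $\mathcal E(u)\perp p$ and $|\mathcal E(u)|\le C\chi(u)^2$.*

*Proof.* **Linearizing the loss.** The function $F^0$ is $\|W_2(0)\|$-Lipschitz. By Lemma B.1,
$$|F_2(v)-F^0(g_N)|\le\frac1m\sum_j|(u_{2,j}-u^0_{2,j})\cdot v|+\frac3{\sqrt d}\,|v-g_N|\prec\rho .$$
Lemma A.1(a) now gives $\|\tilde y-y\|_2\le\nu\|F_2(v)\|_2=\tilde O(\rho/d)$. By Cauchy–Schwarz in each direction, replacing $\tilde y$ by $y$ costs $\tilde O(\rho^3)$.

**Taylor expansion.** Put $w=v-g_\perp$ and $\vartheta=u\cdot w/|u_\perp|$. Then $|w|\prec1$. In the tube, $\chi(u)\le3\rho$ and $|v^\circ_N|=S|q_N|\le S\rho$. Hence (4) gives
$$u\cdot w=(u\cdot\hat p)(g\cdot\hat p)+u\cdot v^\circ+O_\prec(d^{-1/2})\prec\rho .$$
Integrate over $g_\perp$, which is independent of $(y,w)$, and expand $\Phi$ and $\varphi$ to second order at $0$. With $\tilde Q=\mathbb E[yww^\top]$,
$$
\begin{aligned}
\mathbb E[yv\mathbf 1\{u\cdot v>0\}]&=\mathbb E\Big[y\Big(\Phi(\vartheta)w+\varphi(\vartheta)\frac{u_\perp}{|u_\perp|}\Big)\Big]\\
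&=\frac12\mathbb E[yw]+\varphi_0\frac{\tilde Qu}{|u_\perp|}-\varphi_0\frac{u^\top\tilde Qu}{2|u_\perp|^3}\,u_\perp+\tilde O(\rho^3).
\end{aligned}\tag{11}
$$

**Parity.** For smooth $f$, the sign average $\mathbb E_z[z_1z_2f(z)]$ equals the average of $\partial_1\partial_2f$ over $[-1,1]^2$, where $\partial_i=\partial/\partial z_i$. Put $q_i=q\cdot\mu_i$, so that $|q_i|\le\rho$. Differentiating the softmax gives
$$\partial_iw=\frac{s_i}\nu\big(\mu_i+q_i(x_i-\nu v)\big),\qquad\partial_1\partial_2w=-q_2s_2\,\partial_1w-q_1s_1\,\partial_2w .$$
By (4), $s_i/\nu=K+O_\prec(\rho)$ for $i=1,2$. For every deterministic unit vector $\omega$, it follows that
$$\omega\cdot\partial_iw=K\,\omega\cdot\mu_i+O_\prec(\rho),\qquad\omega\cdot\partial_1\partial_2w\prec\rho/d\le\rho^3 .$$
Thus $\mathbb E[yw]=\tilde O(\rho^3)$. By the product rule, $\tilde Q$ is within $\tilde O(\rho^3)$ of the average over $[-1,1]^2$ of
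$$\mathbb E[\partial_1w\,\partial_2w^\top+\partial_2w\,\partial_1w^\top].$$
In particular, $\|\tilde Q-K^2J\|=\tilde O(\rho)$.

For a unit vector $\omega\in N$, the formula for $\partial_iw$ gives the sharper estimate
$$\omega\cdot\partial_iw=Kq_i\,\omega\cdot\zeta_i+O_\prec(\rho^3).$$
This variable is $O_\prec(\rho^2)$ and has mean $\tilde O(\rho^3)$. For any unit $\omega'$, the factor $\omega'\cdot\partial_{3-i}w$ is a constant plus $O_\prec(\rho)$. Their product therefore has mean $\tilde O(\rho^3)$, so $|\tilde Q\omega|=\tilde O(\rho^3)$.

Let $Q=\Pi_V\tilde Q\Pi_V$, where $\Pi_V$ is the projection onto $V$. We have shown that $\|\tilde Q-Q\|=\tilde O(\rho^3)$. Since $\chi(u)\le3\rho$, equation (11) yields the lemma with
$$\mathcal E(u)=\Big(\frac1{|u_\perp|}-1\Big)Ju-\frac{u^\top Ju}{2|u_\perp|^3}\,u_\perp .\qquad∎$$

**Proposition D.2 (Tracking).** *In either run, w.o.p. the following holds for all $\tau\le\bar\tau$. The state is in the tube, and*
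$$u_{2,j}(\tau)=M_{\epsilon_j}u^0_{2,j}+\Delta_j,$$
*where $M_\pm$ preserve $V$ and are the identity on $N$, and*
$$\|M_\pm-e^{\pm A_\tau J}\|=\tilde O(\rho),\qquad\frac1m\sum_j|\Delta_j|\le\frac{CA_\tau}d+\tilde O(\rho^3),\qquad\max_j|\hat p\cdot\Delta_j|=\tilde O(\rho^3).\tag{12}$$

*Proof.* By Lemma A.1(a), $|u^0_{1,j}-n_j|=\tilde O(d^{-1/2})$, so the initial state is in the tube. Let $\tau_*$ be the first iteration outside the tube, or $\bar\tau$ if there is none up to $\bar\tau$.

Before $\tau_*$, Lemma B.1 shows that the increments in (1) are $O_\prec(\theta\sqrt d)$, conditionally on the past. Apply (R3) to the stopped, centered increments of $q$ and of each row. W.o.p., all their partial sums are
$$\tilde O(\theta\sqrt{d\bar\tau})=\tilde O(\sqrt\eta)=\tilde O(\rho^3).$$
On this event the rest of the proof is deterministic. Let $\tau\le\tau_*$.

**The XOR rows move little.** Fix $j$, and write $u=u_{2,j}$ and $\chi_j=\chi(u^0_{2,j})$. Lemma D.1 bounds the drift of $u$ by $\pi_2\varphi_0K^2\chi(u)+\tilde O(\rho^2)$. Hence
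$$|u(\tau)-u(0)|\le\sum_{l<\tau}(A_{l+1}-A_l)\big(\chi_j+2|u(l)-u(0)|\big)+\tilde O(\rho^2).$$
Since $A_\tau\le1$, Gronwall's inequality gives
$$|u(\tau)-u(0)|+\chi(u(\tau))\le C\chi_j+\tilde O(\rho^2)=\tilde O(d^{-1/2}).\tag{13}$$
Consequently $\|W_2(\tau)\|=\tilde O(d^{-1/2})$. For every input, $|\frac1m\sum_j\epsilon_ju_{2,j}\mathbf 1\{u_{2,j}\cdot v>0\}|\le\|W_2\|$. Since $Dv$ is symmetric and $|Dv\,\omega|\prec1$, the XOR part of the drift of $q$ is $\tilde O(d^{-1/2})$.

**The state stays in the tube.** In the XOR-only run, the last bound gives $|q(\tau)|=\tilde O(d^{-1/2})$. In the mixed run, Lemma C.2 gives
$$E_\tau\le\tilde O(d^{-1/2})+2\theta\sum_{l<\tau}\mathcal L(\theta l)E_l ,$$
where the first term includes the discretization error $\tilde O(\theta)$. Since $\mathcal L$ is nondecreasing, Gronwall's inequality yields
$$E_\tau\le\tilde O(d^{-1/2})\,e^{L/20}=\tilde O(d^{-9/20})<\rho .$$
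Together with (13), this places the state at $\tau_*$ in the tube. So neither run exits by time $\bar\tau$.

**The common linear map.** Let $Q_l$ be the matrix of Lemma D.1 at iteration $l$. Define
$$M_\pm(0)=I,\qquad M_\pm(l+1)=(I\pm\theta\pi_2\varphi_0Q_l)\,M_\pm(l).$$
Each factor is within $\tilde O(\theta\rho)$ of $e^{\pm(A_{l+1}-A_l)J}$, and $\theta\sum_l\|Q_l\|\le C$. Telescoping gives the first bound in (12). The remainders satisfy
$$\Delta_j(\tau)=\epsilon_j\theta\pi_2\varphi_0\sum_{l<\tau}\big(Q_l\Delta_j(l)+K_l^2\,\mathcal E(u_{2,j}(l))\big)+\tilde O(\rho^3).\tag{14}$$
By (13) and Gronwall's inequality, $|\Delta_j(\tau)|\le CA_\tau\chi_j^2+\tilde O(\rho^3)$. Averaging and using Lemma A.1(a) gives the second bound. For the third, take the inner product of (14) with $\hat p$, and use $\mathcal E\perp p$, $|Q_l\hat p|=\tilde O(\rho)$ and $|\Delta_j|=\tilde O(1/d)$. ∎

## E The XOR score

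**Proposition E.1.** *Fix a trajectory satisfying Proposition D.2 and an iteration $\tau\le\bar\tau$. Write $A=A_\tau$ and $K=K_\tau$. On a fresh XOR example, there are a standard Gaussian vector $g'$ in $p^\perp$, independent of $z$, and a random variable $\tilde F$ such that*
$$\Pr(\operatorname{sign}f_2\ne y)=\Pr(\operatorname{sign}\tilde F\ne y)+\tilde O(\rho).$$
*Put $B=F^0(g'_N)$ and $g_i=g'\cdot\mu_i$. For each $1\le h\le L$, with probability at least $1-e^{-h^2}-2/d$,*
$$\Big|\tilde F-B-\frac{\varphi_0\sinh2A}d(g_1+Kz_1)(g_2+Kz_2)\Big|\le\frac{CA(K+h)}d+\tilde O(\rho^3).\tag{15}$$

*Proof.* **The input.** Let $\tilde v=v(\bar q)_\perp+(\hat p\cdot v(q))\,\hat p$. Condition on $y$ and on the function $v(\cdot)-g_\perp$. By Lemma B.1, both $v(q)$ and $\tilde v$ are then translates of the standard Gaussian $g_\perp$. The translations differ by a vector in $p^\perp$ of norm at most $|v(q)-v(\bar q)|\prec\rho$. Two such Gaussian laws are at total variation distance at most that norm. Replacing $v(q)$ by $\tilde v$ therefore changes the error by $\tilde O(\rho)$.

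At $\bar q$, the softmax weights depend only on the numbers $\hat p\cdot\zeta_i$, and $s_1=s_2$. With these weights, put $\varsigma=(T\sum_is_i^2)^{1/2}\ge1$. Then
$$v(\bar q)_\perp=\varsigma g'+\frac{s_1}\nu(z_1\mu_1+z_2\mu_2),$$
where $g'$ is standard Gaussian in $p^\perp$ and independent of $z$. By (4), $\varsigma=1+O_\prec(d^{-1/2})$. So $x=\tilde v/\varsigma$ satisfies
$$x_N=g'_N,\qquad x_\perp=g'+K(z_1\mu_1+z_2\mu_2)+O_\prec(d^{-1/2}),\qquad\hat p\cdot x\prec1 .\tag{16}$$
Set $\tilde F=F_2(x)$. By homogeneity, it has the sign of $F_2(\tilde v)$.

**The row errors.** Since ReLU is $1$-Lipschitz,
$$\big|\tilde F-F_+(g'_N+M_+^\top x_V)+F_-(g'_N+M_-^\top x_V)\big|\le\frac1m\sum_j|\Delta_j\cdot x| .\tag{17}$$
By Minkowski's inequality, $Y=\frac1m\sum_j|\Delta_j\cdot g'|$ satisfies $\|Y\|_{h^2}\le\frac hm\sum_j|\Delta_j|$. It exceeds $e$ times this bound with probability at most $e^{-h^2}$. By (12), (16) and (R2), the right side of (17) is thus at most $CA(K+h)/d+\tilde O(\rho^3)$, except with probability $e^{-h^2}+1/d$.

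**The main term.** On the same event, $|M_\pm^\top x_V|=\tilde O(1)$. Lemma A.1(b) is uniform in the shift. Outside a further event of probability $1/d$, it gives
$$F_+(g'_N+M_+^\top x_V)-F_-(g'_N+M_-^\top x_V)=B+\frac{\varphi_0}{4d}\big(|M_+^\top x_V|^2-|M_-^\top x_V|^2\big)+\tilde O(\rho^3).$$
Replacing $M_\pm$ by $e^{\pm AJ}$ costs only $\tilde O(\rho/d)$. Since $J^3=J$,
$$|e^{AJ}x_V|^2-|e^{-AJ}x_V|^2=4\sinh(2A)\,(x\cdot\mu_1)(x\cdot\mu_2).$$
Substituting (16) costs $\tilde O(d^{-3/2})$ and proves (15). ∎

## F Proof of the main results

Work on the events of Lemma A.1 and Proposition D.2.

**A lower bound at every iteration.** Except with probability $5e^{-h^2/2}+2/d$, inequality (15) holds and $|g_1|,|g_2|\le h$. In that case
$$|\tilde F-B|\le CA(K+h)^2/d+\tilde O(\rho^3).$$
The variable $B$ is independent of $y$, so $\operatorname{sign}B$ has error exactly $1/2$. The signs of $\tilde F$ and $B$ agree whenever $|B|>|\tilde F-B|$. By Lemma A.1(c) and $\sqrt m\,\rho^3\le d^{-1/5}$, in either run and for all $\tau\le\bar\tau$,
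$$\Pr(\operatorname{sign}f_2\ne y)\ge\frac12-5e^{-h^2/2}-C\frac{\sqrt m}d\,A_\tau(K_\tau+h)^2-\tilde O(d^{-1/5}).\tag{18}$$

*Proof of Theorem 4.2.* Take $h^2=4\log L$ in (18). Using (10), $K=1/S$ and $m\le d^2$, we obtain
$$\operatorname{err}_2'(\tau)\ge\frac12-\frac{C\log L}{SP}\qquad(\tau\le\tau_{\max}).$$
The other two inequalities hold because $\log L\le P$ and $S$ is large. ∎

*Proof of Theorem 4.1.* The deterministic checkpoints were constructed in Section C.2. Three claims remain.

**XOR fails through $\tau_A$.** Take $h=3$ in (18). For $\tau\le\tau_A$, monotonicity, (9) and the upper width bound give
$$\frac{\sqrt m}dA_\tau(K_\tau+3)^2\le C\sqrt{c_u/\Lambda}\cdot\Lambda^{-1/2}\cdot\Lambda=C\sqrt{c_u}.$$
Since $5e^{-9/2}<0.06$, we get $\operatorname{err}_2(\tau)\ge1/4$ for small $c_u$.

**XOR succeeds at $\tau_X$.** Here $A\asymp c_*$ and $K\asymp c_*\Lambda$. Take $h=K/2$ in (15). If $|g_1|,|g_2|\le K/2$, the product term has sign $y$ and size at least $AK^2/(6d)$. The right side of (15) is $o(AK^2/d)$. Hence, with $t_*=AK^2/(10d)$,
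$$\operatorname{err}_2(\tau_X)\le\Pr\nolimits_{g'}(|B|>t_*)+5e^{-K^2/8}+\tilde O(\rho).$$
The last two terms are at most $Ce^{-\Lambda}$, because $\Lambda$ is large and $\Lambda=o(L)$.

The threshold $t_*$ is deterministic, so we may average the first term over the unconditioned initialization. Fix $g'_N$ with $|g'_N|^2\le2d$. Then $B$ is an average of $m$ independent symmetric terms, each bounded in absolute value by the modulus of a centered Gaussian of variance at most $2$. Chernoff's bound gives
$$\mathbb E_{\rm init}\Pr\nolimits_{g'}(|B|>t_*)\le2e^{-mt_*^2/4}+e^{-cd}.$$
For large $C_\ell$, the lower width bound yields
$$mt_*^2/4\ge c\,c_*^6\,C_\ell\,(\Lambda+\log(1/\delta))\ge\Lambda+\log(1/\delta).$$
The expectation is therefore at most $3\delta e^{-\Lambda}$. By Markov's inequality, $\Pr_{g'}(|B|>t_*)\le12e^{-\Lambda}$ outside an initialization event of probability $\delta/4$. Thus $\operatorname{err}_2(\tau_X)\le Ce^{-\Lambda}$.

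**Token selection succeeds at $\tau_A$.** Evaluate the reference at time $\theta\tau_A$. For a fresh task-1 example, put
$$x=g+v^\circ(\bar q)=g+H\hat p+yK\mu_\iota,\qquad\bar F(x)=\frac1m\sum_j\epsilon_j(\bar u_j\cdot x)_+ .$$
Conditionally on training, the tube bounds and Lemma B.1 give
$$|F_1(v)-\bar F(x)|\le\frac1m\sum_j\big(|(u_{1,j}-\bar u_j)\cdot v|+|\bar u_j\cdot(v-x)|\big)\prec\rho .$$
Let $\beta=b\,(\mu_1+\mu_2)\cdot x$. For fixed $x$, the mean of $\bar F(x)$ over the initialization is
$$\bar f(x)=\frac12\int_{-\beta}^{\beta}\Pr\nolimits_{n_1}\big(a\,\hat p\cdot x+s+r\,n_1\cdot x>0\big)\,ds .$$
By (R3), $\bar F(x)-\bar f(x)\prec m^{-1/2}$ jointly over $x$ and the initialization. By (R2) and (R4), w.o.p. over the initialization, we therefore have $|F_1(v)-\bar f(x)|=\tilde O(\rho)$ with test probability at least $1-2/d$.

Since $H\ge K$, both $\hat p\cdot x\ge0$ and $y\beta\ge bK/2$ hold except with probability $2e^{-K^2/16}$. In that case, the symmetry of $n_1$ makes the integrand at least $1/2$ for $s>0$. Hence $y\bar f(x)\ge bK/8\ge c/P$, which exceeds the error $\tilde O(\rho)$. By (9),
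$$\operatorname{err}_1(\tau_A)\le2e^{-K^2/16}+2/d\le Ce^{-c\Lambda}.$$

The overwhelming events together fail with probability at most $\delta/4$, and the Markov step at $\tau_X$ costs another $\delta/4$. All three claims therefore hold with probability at least $1-\delta/2$. ∎
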